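\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calT}{\mathcal{T}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\ramp}{ramp}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\TV}{TV}

\title{The Price of a Secret Design in\\ Differentially Private Linear Regression Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The theory of the $F$-test treats the design matrix as known, but a differentially private test must keep it secret. In this work, we ask how much power this costs. We compare tests that protect whole rows with tests that protect only the responses and may use the design freely.

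For the overall regression test with $r$ regressors and a small privacy-loss parameter, the worst-case price is a factor $\Theta(r^{1/4})$ in the detectable effect size, with no logarithms. A single test, valid on every fixed design and using no bounds on the data, comes within this factor of every test that has a public design. No test does better. For a general linear hypothesis the price is $O(\sqrt{r\log r})$, so it is a constant for testing a linear relationship and for testing mixtures in simple regression. This follows from a private analogue of the noncentrality parameter that applies to every design and sample size. Finally, we show that the price of testing just one coefficient can be as large as $\exp(c\sqrt{\log r})$.
\end{abstract}

\section{Introduction}

In the general linear model $Y\sim\calN(X\beta,\sigma^2I)$, inference is carried out conditionally on the design matrix $X$. The analyst may inspect $X$, see which directions it measures well, and weight the observations accordingly.

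Alabi and Vadhan~\cite{AV22} built differentially private (DP) versions of the $F$-test in this model. They proved that their statistic has the classical limit distribution along regular sequences of designs, and they left the finite-sample theory open. Their experiments show that the ranking of private tests changes with the design. For example, a rank-based mixture test beats their $F$-statistic on small datasets, and loses to it when the covariate has a large variance.

The matrix $X$ has two roles in their work. In the statistical model it is a known constant. In the privacy definition it is part of the secret. So the design determines which test one would like to run, but one may not look at it in order to choose. This leads to the following question.
\begin{quote}
\emph{How much more could a private test detect if the design were public?}
\end{quote}
It is plausible that the answer is ``nothing''. A test outputs one bit, and $X$ alone says nothing about $\beta$. We show that this is right up to constants in bounded dimension, and wrong by a polynomial factor in high dimension.

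\subsection{Our Contributions}

We test $H_0:\beta\in\omega_0$, where $\omega_0\subset\R^r$ is a subspace of dimension $q<r$. Privacy is $\rho$-zero-concentrated DP (zCDP). Suppose that on each design in some class, a set $\Theta$ of alternatives can be detected when the design is public. The \emph{price} of a secret design is the factor $\kappa$ by which $\Theta$ must be scaled before one test that protects whole rows detects it throughout the class. We allow this test a constant multiple of $\rho$.

\begin{enumerate}
\item \textbf{The Overall Regression Test}: For $q=0$ and $\rho\le cr^{-8}$, the worst-case price is $\Theta(r^{1/4})$. This is our main result. One test gives the upper bound for all designs and all $\Theta$ at once (Theorem~\ref{thm:upper}). The lower bound holds for the ordinary alternative $\|\beta\|/\sigma\ge\text{constant}$ (Theorem~\ref{thm:lower}).

\item \textbf{A Private Noncentrality Parameter}: For any $q$, let
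\[
\eta^2=\inf_{\gamma\in\omega_0}\sum_{i=1}^n\min\{v_i^2,\ \sqrt\rho\,|v_i|,\ \sqrt\rho\},
\qquad v_i=x_i^T(\beta-\gamma)/\sigma .
\]
Detection with a public design requires $\eta^2\ge1/2$. Detection with a secret design is possible once $\eta^2\ge Cr\log(er)$. For small $\rho$, the price is $O(\sqrt{r\log(er)})$ (Theorem~\ref{thm:eta}). Both testing problems of~\cite{AV22} have $r=2$, so their finite-sample detection thresholds are determined up to constants on every design.

\item \textbf{Testing a Single Coefficient}: The price is not controlled by the number $r-q$ of restrictions. When $r-q=1$ it can be $\exp(c\sqrt{\log r})$, which exceeds every power of $\log r$ (Theorem~\ref{thm:single}).
\end{enumerate}

A factor $r^{1/4}$ is familiar as the cost of not knowing the direction of $\beta$. Our lower bound is a different phenomenon: the two tests being compared face the same composite alternative, and differ only in their access to $X$. The upper bound holds even against a competitor that is told $X$, $\beta$ and $\sigma$. Thus a single factor of $r^{1/4}$ pays for both the secret design and the unknown direction.

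\subsection{Overview of Techniques}

Our first tester is a min-max of a sum of bounded terms, so its sensitivity is constant. We show that the linear functions with a small clipped norm have a small common envelope. This removes all dependence on $n$ and $X$ from the analysis.

The exponent $1/4$ needs a second tester, based on a clipped Bayes factor. A test can afford to treat a random $O(\sqrt\rho)$ fraction of the rows as public, and we build a prior from those rows. The log Bayes factor has variance $O(r)$ under the null. Under an alternative, we bound the increase in its mean by translating the null posterior. This captures the signal in every row that the clipping does not saturate. A geometric sequence of clipping levels, together with the first tester, covers the remaining rows.

For the matching lower bound, a few strong rows are nearly orthogonal to a hidden direction $w$. They expose every alternative except those close to multiples of $w$. An analyst who sees $w$ can aim many weak rows in that one direction. With a secret design, changing a few strong rows turns $w$ toward the noise in the weak rows, and this imitates a signal.

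\subsection{Other Related Work}

\paragraph{Differentially Private Regression Tests}
Besides~\cite{AV22}, private regression tests appear in Sheffet~\cite{She17} and follow from the generic method of Kazan et al.~\cite{KSGB23}. Single coefficients are studied in~\cite{ADT25,BLMS26}. The closest optimality result is due to Hung~\cite{Hun26}. Building on the mean tests of Narayanan~\cite{Nar22}, it finds the minimax rate for testing $\beta=0$, up to polylogarithmic factors, for i.i.d.\ sub-Gaussian covariates with a well-conditioned covariance. On those designs, its tests can do better than our worst-case guarantee. It does not treat arbitrary fixed designs or compare public and secret ones.

\paragraph{General Differentially Private Hypothesis Testing}
Canonne et al.~\cite{CKMSU19} showed that a clipped log-likelihood ratio is optimal up to constants for two simple hypotheses; see also~\cite{CPA26}. The form of $\eta^2$, and the easy direction of Theorem~\ref{thm:eta}, follow their split of a testing problem into a Hellinger part and a total variation part. Coupling lower bounds for private tests are developed in~\cite{ASZ18}.

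\paragraph{Label Privacy}
Protecting only the responses is known as label privacy~\cite{CH11}. Public covariates are known to help in private learning~\cite{BNS13,KMR23}, and a known covariance helps in private mean estimation~\cite{GLS26}. In those problems the output is a predictor or a vector. We know of no earlier determination of the gap for tests of linear hypotheses.

\paragraph{Borrowed Tools}
The first tester resembles regression depth~\cite{RH99} and $\rho$-estimation~\cite{BBS17}. The second uses a version of Zellner's prior~\cite{Zel86}, the uniform sampling lemma of Cohen et al.~\cite{CLM15}, and leave-one-out estimates in the style of the cavity method~\cite{Tal11}.

\section{Preliminaries and Notation}

A dataset consists of $n$ rows $(x_i,y_i)\in\R^r\times\R$. The model is $y_i=x_i^T\beta+\sigma e_i$, with independent standard normal $e_i$ and unknown $\sigma>0$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences. Subscripted constants are absolute and fixed. We write
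\[
d=r\log(er),\qquad [t]=\max(-1,\min(1,t)),\qquad \ramp(t)=\max(0,\min(1,t)),
\]
and set $\sgn(0)=1$. Note that $r\le d\le r^2$. The function $\mu(v)=\E\sgn(v+e_1)$ is odd, increasing and $1$-Lipschitz. It satisfies
\begin{equation}\label{eq:mu}
\tfrac12\min(|v|,1)\le|\mu(v)|\le|v| .
\end{equation}
We also use $\TV(\calN(v,I),\calN(0,I))\le\|v\|/2$.

\subsection{Differential Privacy}

A \textbf{test} is a function $\phi$ from datasets to $[0,1]$, giving the probability of rejection.

\begin{definition}[zCDP~\cite{BS16}]
A test is \textbf{$\rho$-zCDP} if, for all neighboring datasets and all $\alpha>1$, the R\'enyi divergence of order $\alpha$ between the laws of its decisions is at most $\rho\alpha$. It is \textbf{row-private} if neighbors may differ in one whole row, as in~\cite{AV22}. It is \textbf{response-private} if neighbors have the same design and differ in one response.
\end{definition}

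For either kind of neighbor, call $\phi$ \textbf{$s$-stable} if its values on neighbors differ by at most $s$. If two random datasets can be coupled to be $H$ neighbor steps apart in expectation, then the means of an $s$-stable test on them differ by at most $sH$. A maximum of $s$-stable tests is $s$-stable. The following conversion is standard.

\begin{lemma}\label{lem:stable}
A $\rho$-zCDP test is $\sqrt\rho$-stable. If $\phi$ is $s$-stable, then $\phi'=0.01+0.98\phi$ is $(70s)^2$-zCDP. Error probabilities of at most $0.04$ for $\phi$ become at most $0.05$ for $\phi'$.
\end{lemma}

\begin{proof}
zCDP bounds the Kullback--Leibler divergence by $\rho$, and Pinsker's inequality gives the first claim. Between neighbors, $\phi'$ and $1-\phi'$ change by a factor of at most $1+98s$. So $\phi'$ satisfies pure DP with $\epsilon=98s$, which implies $(\epsilon^2/2)$-zCDP~\cite[Proposition 1.4]{BS16}. The last claim is immediate.
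\end{proof}

Hence all the tests we construct satisfy pure DP. Our lower bounds use only stability, so they also apply to $(\epsilon,\delta)$-DP with $\epsilon+\delta=O(\sqrt\rho)$.

\subsection{Hypothesis Testing}

\begin{definition}
Let $\Theta\subseteq\R^r$. A test \textbf{detects $\Theta$ on $X$} if, on the design $X$, it rejects with probability at most $0.05$ for all $\beta\in\omega_0$ and $\sigma>0$, and with probability at least $0.95$ whenever $\beta/\sigma\in\Theta$.
\end{definition}

A test built for one specific design can ignore the observed covariates, and then the two kinds of privacy coincide. The difference appears over a class of designs. A response-private analyst may choose a separate test for each design. A row-private test must be stable across designs.

All the tests we construct are invariant under positive rescaling of the responses. We therefore take $\sigma=1$ in the proofs.

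\subsection{Probabilistic Tools}

We use the following standard facts.
\begin{enumerate}
\item[(F1)] A class of functions with VC-subgraph dimension $V\ge1$ and envelope $F$ has a cover of radius $\tau\|F\|$ and size at most $(C/\tau)^{CV}$, in any $L_2$ space and for $0<\tau<1$~\cite[Theorem 2.6.7]{VW96}.
\item[(F2)] Let $0\in A\subset\R^n$, let $A$ lie in the ball of radius $h$, and let $N(\tau)$ be its Euclidean covering numbers. For independent uniform signs $\xi_i$, we have $\E\sup_{a\in A}|\sum_i\xi_ia_i|\le C\int_0^h\sqrt{\log 2N(\tau)}\,d\tau$~\cite[Corollary 2.2.8]{VW96}.
\item[(F3)] For a class of sets of VC dimension $V\ge1$ and $N$ i.i.d.\ points, with probability at least $0.99$ all empirical frequencies are within $C\sqrt{V/N}$ of their means. This follows from (F1), (F2) and symmetrization.
\item[(F4)] If $\xi$ has independent coordinates and $\xi^{(i)}$ resamples the $i$th one, then $\var F(\xi)\le\sum_i\E(F(\xi)-F(\xi^{(i)}))_+^2$. This is the Efron--Stein inequality~\cite[Theorem 3.1]{BLM13}.
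\end{enumerate}

\section{A Private Noncentrality Parameter}

The power of the $F$-test is governed by $\inf_{\gamma\in\omega_0}\|X(\beta-\gamma)\|^2/\sigma^2$. In this section, we show that under privacy the square should be replaced by a capped Huber loss. For $k\ge1$, define
\[
\ell_k(t)=\min\{t^2,\ |t|/k,\ 1/k\},\qquad
\eta_k^2(X,\beta)=\inf_{\gamma\in\omega_0}\sum_{i=1}^n\ell_k\big(x_i^T(\beta-\gamma)\big).
\]

\begin{theorem}\label{thm:eta}
There is an absolute constant $C$ such that the following hold for all $n$, $r$, $\omega_0$ and $0<\rho\le1$, with $k_0=\rho^{-1/2}$.
\begin{enumerate}
\item If a response-private $\rho$-zCDP test detects $\Theta$ on $X$, then $\eta_{k_0}^2(X,\beta)\ge1/2$ for every $\beta\in\Theta$.
\item There is a row-private $\rho$-zCDP test that detects $\{\beta:\eta_{k_0}^2(X,\beta)\ge Cd\}$ on every $X$.
\item If $\rho\le1/(Cd^2)$, there is a row-private $C\rho$-zCDP test with the following property. Whenever some response-private $\rho$-zCDP test detects $\Theta$ on $X$, this test detects $\kappa\Theta$ on $X$ for all $\kappa\ge C\sqrt d$.
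\end{enumerate}
\end{theorem}

For the two problems of~\cite{AV22}, the parameter is explicit. The function $\sqrt{\ell_k}$ is subadditive, so $\ell_k(s+t)\le2\ell_k(s)+2\ell_k(t)$. It follows that, within a factor of $4$, the parameter equals
\[
\frac1n\sum_{i,j}\ell_k\Big(\frac{\beta_1(x_i-x_j)}{\sigma}\Big)
\qquad\text{and}\qquad
\min_{g\in\{1,2\}}\ \sum_{i\in\text{group }g}\ell_k\Big(\frac{(\beta_1-\beta_2)x_i}{\sigma}\Big)
\]
for testing the slope $\beta_1=0$ and for testing equal slopes $\beta_1=\beta_2$, respectively.

We first prove a uniform deviation bound. We then analyze the tester and deduce the theorem.

\subsection{A Deviation Bound for Every Design}

\begin{lemma}\label{lem:dev}
Fix $X$, $s\ge0$ and $\lambda>0$. Let $f_{i,u}=[x_i^Tu]\sgn(s\,x_i^Tu+e_i)$ and $Q(u)=\sum_i[x_i^Tu]^2$. With probability at least $0.99$, for all $u\in\R^r$,
\[
\Big|\sum_i(f_{i,u}-\E f_{i,u})\Big|\le\frac{Q(u)}{2\lambda}+C_1\lambda d .
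\]
\end{lemma}

\begin{proof}
Let $U_h=\{u:Q(u)\le h^2\}$ and $F_i=\sup_{u\in U_h}|[x_i^Tu]|$. We claim that $\|F\|\le rh$. From any finite subset of $U_h$, choose a basis $u_1,\dots,u_m$ of its span with the largest absolute determinant. By Cramer's rule, every $u$ in the subset has coefficients in $[-1,1]$ in this basis. Hence $|[x_i^Tu]|\le\sum_j|[x_i^Tu_j]|$. As a vector in $i$, the right side has norm at most $rh$. Finite subsets approximate $F$, so the claim follows.

Fix $e$. The inequality $t<f_{i,u}$ is determined by the signs of a bounded number of affine functions of $u$. So any $m\ge r$ pairs $(i,t)$ admit at most $(Cm/r)^r$ patterns, and the VC-subgraph dimension is at most $Cr$. By (F1), the vectors $(f_{i,u})_i$ with $u\in U_h$ have $N(\tau)\le(Crh/\tau)^{Cr}$ for $\tau<h$. They lie in the ball of radius $h$. Let $Z(h)$ be the supremum over $U_h$ of the left side in the lemma. Symmetrization and (F2) give $\E Z(h)\le C_0h\sqrt d$.

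Put $h_j=900\,C_0\,2^j\lambda\sqrt d$. By Markov's inequality,
\[
\pr\big[Z(h_0)>h_0^2/\lambda\big]+\sum_{j\ge1}\pr\big[Z(h_j)>h_j^2/(8\lambda)\big]\le\frac{1+8}{900}=0.01 .
\]
Outside these events the conclusion holds with $C_1=(900C_0)^2$. Indeed, if $h_{j-1}^2<Q(u)\le h_j^2$, then $h_j^2/(8\lambda)\le Q(u)/(2\lambda)$.
\end{proof}

\subsection{The Min-Max Sign Tester}

For $\lambda\ge4$ and $0<k\le\lambda d$, define
\[
T=\inf_{\gamma\in\omega_0}\ \sup_{u\in\R^r}\ \sum_{i=1}^n\Big([x_i^Tu]\sgn(y_i-x_i^T\gamma)-\frac{[x_i^Tu]^2}{\lambda}\Big),
\qquad
\phi_A=\ramp\Big(\frac{T-C_1\lambda d}{3k}\Big).
\]

\begin{lemma}\label{lem:A}
The test $\phi_A$ is $(1/k)$-stable under row changes. On every design it has level at most $0.01$. Its power is at least $0.99$ whenever $\eta_\lambda^2(X,\beta)\ge C_Ad$, where $C_A=32(2C_1+3)$.
\end{lemma}

\begin{proof}
Each summand lies in $[-2,1]$, so one row changes $T$ by at most $3$. Under the null, take $\gamma=\beta$. Lemma~\ref{lem:dev} with $s=0$ gives $T\le C_1\lambda d$ with probability at least $0.99$.

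For the power, work on the event of Lemma~\ref{lem:dev} with $s=4/\lambda$. Given $\gamma$, choose $u=\lambda(\beta-\gamma)/4$. Write $v_i=x_i^T(\beta-\gamma)$ and $a_i=[\lambda v_i/4]$. By \eqref{eq:mu} and $\lambda\ge4$,
\[
a_i^2/\lambda\le\tfrac12a_i\mu(v_i),\qquad
a_i\mu(v_i)\ge\tfrac18\min(\lambda|v_i|,1)\min(|v_i|,1)=\tfrac\lambda8\ell_\lambda(v_i).
\]
So the sum defining $T$ is at least
\[
\sum_i\Big(a_i\mu(v_i)-\frac{3a_i^2}{2\lambda}\Big)-C_1\lambda d
\ \ge\ \frac{\lambda}{32}\,\eta_\lambda^2(X,\beta)-C_1\lambda d
\ \ge\ C_1\lambda d+3k .
\]
This holds for every $\gamma$, so $\phi_A=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eta}]
(1): Fix $\beta\in\Theta$ and $\gamma\in\omega_0$. Let $v=X(\beta-\gamma)$ and $S=\sum_i\ell_{k_0}(v_i)$. Move the mean of $Y$ from $X\gamma$ to $X\beta$ in two steps. Moving the coordinates with $|v_i|\le1/k_0$ costs at most $\sqrt S/2$ in total variation. Each other coordinate can be coupled to change with probability at most $\min(|v_i|,1)=k_0\ell_{k_0}(v_i)$. The test is $(1/k_0)$-stable, so $0.9\le\sqrt S/2+S$. This forces $S\ge1/2$.

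(2): Apply Lemmas~\ref{lem:A} and~\ref{lem:stable} with $k=\lambda=70k_0$, and use $\ell_\lambda\ge\ell_{k_0}/70$.

(3): Take $k=k_0/(2C_A)$ and $\lambda=k/d$, which is at least $4$ by the bound on $\rho$. If $\kappa^2\ge2C_Ad$, then $\ell_\lambda(\kappa t)\ge2C_Ad\,\ell_{k_0}(t)$ for all $t$. By part (1), $\eta_\lambda^2(X,\kappa\beta)\ge C_Ad$ for every $\beta\in\Theta$. Lemmas~\ref{lem:A} and~\ref{lem:stable} complete the proof.
\end{proof}

\section{Testing the Overall Regression}

In this section, we improve the factor $\sqrt d$ to $r^{1/4}$ for the hypothesis $\beta=0$.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds. Let $\omega_0=\{0\}$ and $\rho\le1/(Cr^8)$. For every $n$, there is a row-private $C\rho$-zCDP test $\phi^*$ that has level $0.05$ on every design. Whenever some response-private $\rho$-zCDP test detects $\Theta$ on $X$, the test $\phi^*$ detects $\kappa\Theta$ on $X$ for all $\kappa\ge Cr^{1/4}$.
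\end{theorem}

First, we analyze a clipped Bayes factor at one clipping level. Next, we build its prior from a subsample of the rows. Finally, we combine several clipping levels to prove the theorem.

\subsection{A Clipped Bayes Factor}

For $\theta>0$, let
\[
\psi(t)=\theta\tanh(t/\theta),\qquad H(t)=\min\{\theta^2\log\cosh(t/\theta),\ \theta\}.
\]
Given finitely many vectors $z_i\in\R^r$ and signs $\xi_i$, write $t_i=z_i^Tb$ and define
\begin{equation}\label{eq:F}
\mathcal H_\xi(b)=\sum_i\big(\xi_i\psi(t_i)-4H(t_i)\big)-\frac{\|b\|^2}2,
\qquad
F(\xi)=\log\int_{\R^r}e^{\mathcal H_\xi(b)}\,db .
\end{equation}
Throughout this subsection we assume that
\begin{equation}\label{eq:assume}
\theta\le1/10,\qquad\|z_i\|\le1,\qquad4\theta^2\sum_i\|z_i\|^2\le1 .
\end{equation}
For $\|u\|\le1$, put
\[
v_i=z_i^Tu,\qquad\mu_i=\mu(v_i),\qquad g_i=\min(v_i^2,\theta|v_i|),\qquad M=\sum_ig_i .
\]
Let $\Gamma$ be the sum of the $g_i$ with the $\lceil2r/\theta^2\rceil$ largest terms omitted.

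Under $\E_u$, the signs are independent with means $\mu_i$, and then $b$ is drawn from the density $e^{\mathcal H_\xi(b)-F(\xi)}$. Angle brackets denote the average over $b$ given $\xi$. Considering $|v_i|\le\theta$ and $|v_i|>\theta$ separately gives
\begin{equation}\label{eq:young}
|v_i|\,|\psi(t)|\le\psi(t)^2+g_i\qquad\text{for all }t .
\end{equation}

\begin{lemma}\label{lem:cavity}
If $|f|\le|\psi|$, then $|\E_u\,\xi_if(t_i)|\le|\mu_i|\,\E_u|\psi(t_i)|+2\,\E_u\psi(t_i)^2$.
\end{lemma}

\begin{proof}
Condition on the other signs. Let $\langle\cdot\rangle_s$ be the average with $\xi_i$ replaced by $s\in[-1,1]$, and let $A(s)=\langle f(t_i)\rangle_s$. Then $A'(s)$ is the covariance of $f(t_i)$ and $\psi(t_i)$, so $|A'(s)|\le\langle\psi(t_i)^2\rangle_s$. The densities for any two values of $s$ agree within a factor $e^{4\theta}\le2$. The lemma now follows from the identity
\[
\E\,\xi_iA(\xi_i)=\mu_i\,\E A(\xi_i)+(1-\mu_i^2)\,\frac{A(1)-A(-1)}2 .\qedhere
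\]
\end{proof}

\begin{lemma}\label{lem:var}
We have $\sum_i\E_u\psi(t_i)^2\le r+M$ and $\var_uF\le4(r+M)$.
\end{lemma}

\begin{proof}
Integration by parts gives $\langle b^T\nabla\mathcal H_\xi(b)\rangle=-r$. That is,
\[
\langle\|b\|^2\rangle+4\sum_i\langle t_iH'(t_i)\rangle=r+\sum_i\xi_i\langle t_i\psi'(t_i)\rangle .
\]
For $|t|\le1$ the cap in $H$ is inactive, so $tH'(t)=t\psi(t)\ge\psi(t)^2$. For $|t|>1$ we have $\psi(t)^2\le\theta^2t^2$, and $tH'(t)\ge0$ almost everywhere. By \eqref{eq:assume}, the left side is therefore at least $4\sum_i\langle\psi(t_i)^2\rangle$.

Next, $|t\psi'(t)|\le|\psi(t)|$. By Lemma~\ref{lem:cavity} and \eqref{eq:young}, the right side has expectation at most $r+3\sum_i\E_u\psi(t_i)^2+M$. This proves the first claim.

The function $F$ is convex in $\xi$, with partial derivatives $\langle\psi(t_i)\rangle$. So changing $\xi_i$ decreases $F$ by at most $2|\langle\psi(t_i)\rangle|$. The second claim follows from (F4).
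\end{proof}

\begin{lemma}\label{lem:gain}
We have $\E_uF-\E_0F\ge\Gamma/2000-1-2\theta(r+M)$.
\end{lemma}

\begin{proof}
Draw $(\xi,b)$ under $\E_0$. Its law is invariant under $(\xi,b)\mapsto(-\xi,-b)$. Independently for each $i$, let $\xi_i'=\sgn(\mu_i)$ with probability $|\mu_i|$, and $\xi_i'=\xi_i$ otherwise. The signs $\xi_i'$ are independent with means $\mu_i$. Translating the integral in \eqref{eq:F} and applying Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E_uF-\E_0F\ \ge\ \E\big[\mathcal H_{\xi'}(b+u/32)-\mathcal H_\xi(b)\big].
\end{equation}
Since $\E b=0$, the quadratic term contributes at least $-1$.

Fix $i$, and write $t=t_i$ and $h=v_i/32$. Define
\[
\Delta=|\psi(t+h)-\psi(t-h)|,\qquad D^2f=f(t+h)+f(t-h)-2f(t).
\]
For smooth $f$ we have $|D^2f|\le|h|\int_{t-|h|}^{t+|h|}|f''|$. Now $|\psi''|\le2\psi'/\theta$, and the uncapped version of $H$ has second derivative $\psi'$. Hence
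\begin{equation}\label{eq:second}
|D^2\psi|\le2|h|\Delta/\theta,\qquad D^2H\le|h|\Delta .
\end{equation}
The cap preserves the second bound. If it is active at $t$, then $D^2H\le0$. Otherwise it can only decrease $D^2H$.

Flipping $\xi_i$ changes each of $\mathcal H_\xi(b)$ and $F(\xi)$ by at most $2\theta$. So the log-odds of $\xi_i$, given $b$ and the other signs, are at most $4\theta$ in absolute value. Therefore $|\E[\xi_i\mid b]|\le2\theta$.

We have $\E[\xi_i'\mid\xi,b]=\mu_i+(1-|\mu_i|)\xi_i$. By the symmetry of $(\xi,b)$, the contribution of row $i$ to \eqref{eq:jensen} equals
\[
\frac{|\mu_i|}2\E\Delta+\frac{1-|\mu_i|}2\E[\xi_iD^2\psi]-2\,\E D^2H-|\mu_i|\,\E[\xi_i\psi(t)] .
\]
By \eqref{eq:mu} and \eqref{eq:second}, the first three terms sum to at least
\[
\big(|v_i|/4-2|h|-2|h|\big)\E\Delta=|v_i|\,\E\Delta/8 .
\]
By Lemma~\ref{lem:cavity} at $u=0$ and \eqref{eq:young}, the last term is at least $-2\theta(\E\psi(t_i)^2+g_i)$. By Lemma~\ref{lem:var} at $u=0$, these last terms total at least $-2\theta(r+M)$.

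On $[-2\theta,2\theta]$ we have $\psi'\ge0.07$. So $|t_i|\le\theta$ implies $\Delta\ge0.14\min(|h|,\theta)$, and then $|v_i|\Delta/8\ge g_i/2000$. Finally, $p_i=\pr[|t_i|>\theta]$ satisfies
\[
\sum_ip_i\le\frac{r}{\theta^2\tanh^2(1)}\le\frac{2r}{\theta^2}
\]
by Lemma~\ref{lem:var}. Since $0\le p_i\le1$, it follows that $\sum_i(1-p_i)g_i\ge\Gamma$.
\end{proof}

\subsection{The Subsampled Tester}

Let $k\ge C_2r^4$, where $C_2$ is sufficiently large. Set
\[
p=\frac1{200C_Ak},\qquad\Lambda=\frac{400r}p,\qquad J=\lceil\log_4d\rceil,\qquad\theta_j=\frac{2^j\sqrt r}k\quad(0\le j\le J).
\]
Then $\theta_j\le2\sqrt{rd}/k$. Our choice of $k$ ensures that
\begin{equation}\label{eq:large}
\theta_j\le\tfrac1{10},\qquad4\theta_j^2\Lambda\le1,\qquad\Lambda\le k^2/d,\qquad2\theta_j(r+3C_Ad)\le1,\qquad k\ge4d .
\end{equation}
The test $\phi_B$ proceeds as follows.
\begin{enumerate}
\item Put each index in a set $R$ independently with probability $p$. Let $V=\sum_{i\in R}x_ix_i^T$.
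\item Let $\tau_i=x_i^TV^+x_i$ if $x_i$ is in the range of $V$, and $\tau_i=\infty$ otherwise. Here $V^+$ is the pseudoinverse.
\item Retain the rows with $\tau_i\le1$. For these rows, set $z_i=(V^+)^{1/2}x_i$ and $\xi_i=\sgn(y_i)$.
\item Let $F_j$ be given by \eqref{eq:F} with $\theta=\theta_j$. Compute $S=\max_j\,(F_j(\xi)-\E_0F_j)/\theta_j$.
\item Reject with probability $\ramp((S-40k)/(12k))$.
\end{enumerate}

\begin{lemma}\label{lem:B}
The test $\phi_B$ is $(2/k)$-stable under row changes and has level at most $0.01$ on every design. Moreover, with probability at least $0.995$,
\begin{equation}\label{eq:lev}
\sum_{i=1}^n\min(\tau_i,1)\le\Lambda .
\end{equation}
\end{lemma}

\begin{proof}
Consider a change to a row outside $R$. It leaves $V$ unchanged. The term of that row in $\mathcal H_\xi$ lies in $[-5\theta_j,\theta_j]$, and is zero if the row is discarded. So $F_j(\xi)$ and $\E_0F_j$ each change by at most $6\theta_j$, and $S$ changes by at most $12$. Averaging over $R$ gives stability $p+1/k\le2/k$.

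For \eqref{eq:lev} we recall the argument of~\cite{CLM15}. Let $\tau_i'$ be the leverage of row $i$ among the rows $R\cup\{i\}$. It equals $\tau_i$ if $i\in R$. Otherwise it equals $\tau_i/(1+\tau_i)$, read as $1$ when $\tau_i=\infty$. So $\min(\tau_i,1)\le2\tau_i'$. Also, $\tau_i'$ is independent of the event $i\in R$. Hence $p\sum_i\E\tau_i'=\E\sum_{i\in R}\tau_i'\le r$, and Markov's inequality gives \eqref{eq:lev}.

When \eqref{eq:lev} holds, so does \eqref{eq:assume} for every $j$. Under the null, Lemma~\ref{lem:var} and Chebyshev's inequality then give
\[
\pr[S>40k\mid R]\le\sum_j\frac{4r}{(40k\theta_j)^2}\le0.005 .\qedhere
\]
\end{proof}

\subsection{Combining the Clipping Levels}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $k=\rho^{-1/2}/L_0$, where $L_0\ge1$ is an absolute constant chosen at the end. The constants $C$ in this proof do not depend on $L_0$. The hypothesis on $\rho$ gives $k\ge C_2r^4$.

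Use $\phi_A$ with $\lambda=k/d$. The test $\max(\phi_A,\phi_B)$ is $(2/k)$-stable and has level at most $0.02$. Let $\phi^*$ be its private version from Lemma~\ref{lem:stable}.

Fix $\beta\in\kappa\Theta$, and write $v_i=x_i^T\beta$ and $\bar v_i=\min(|v_i|,1)$. By Theorem~\ref{thm:eta}(1),
\begin{equation}\label{eq:oracle}
\sum_i\ell_{L_0k}(v_i/\kappa)\ge1/2 .
\end{equation}
If $\sum_i\ell_\lambda(v_i)\ge C_Ad$, then $\phi_A$ has power at least $0.99$. So we may assume otherwise, which gives
\begin{equation}\label{eq:spread}
\sum_{|v_i|\le d/k}v_i^2\le C_Ad,\qquad\sum_{|v_i|>d/k}\bar v_i\le C_Ak,\qquad\sum_i\bar v_i^2\le C_Ak .
\end{equation}
By Cauchy--Schwarz, it follows that
\begin{equation}\label{eq:few}
\sum_{i\in I}\bar v_i\le Ck\qquad\text{whenever }|I|\le3k^2/d .
\end{equation}

\emph{The subsample.} By \eqref{eq:spread} and Markov's inequality, $\sum_{i\in R}\bar v_i^2<1$ with probability at least $0.995$. Fix an $R$ for which both this and \eqref{eq:lev} hold. Such sets have total probability at least $0.99$. It suffices to show that $\phi_B$ has conditional power at least $0.99$.

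The vector $u=V^{1/2}\beta$ satisfies $\|u\|^2=\sum_{i\in R}v_i^2<1$, and $z_i^Tu=v_i$ on the retained rows. So Lemmas~\ref{lem:var} and~\ref{lem:gain} apply. Let $M_j$ and $\Gamma_j$ be the values of $M$ and $\Gamma$ at $\theta_j$.

By \eqref{eq:spread}, $M_j\le C_Ad+\theta_jC_Ak\le3C_Ad$. By \eqref{eq:large} and Chebyshev's inequality, each $j$ satisfies
\[
F_j(\xi)-\E_0F_j\ge\Gamma_j/2000-2-20\sqrt{r+M_j}
\]
with probability at least $0.99$. If the right side is at least $52k\theta_j$ for some $j$, we are done. Suppose it is not. Since $k\theta_j\ge\sqrt r$, we then have
\begin{equation}\label{eq:fail}
\Gamma_j\le C\big(k\theta_j+\sqrt{M_j}\big)\qquad\text{for all }j .
\end{equation}
We will show that this contradicts \eqref{eq:oracle}.

\emph{The size of the signal.} Minimizing over partitions $(I,I')$ of the retained rows, define
\[
K=\min\big(\|v_I\|_1/k+\|v_{I'}\|_2\big).
\]
By \eqref{eq:spread}, $K\le C\sqrt d$. Also $M_j\le K^2+k\theta_jK$. So \eqref{eq:fail} gives
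\begin{equation}\label{eq:Gamma}
\Gamma_j\le C2^j(\sqrt r+K).
\end{equation}

Rank the retained rows by decreasing $|v_i|$. The sum $\Gamma_j$ runs over the ranks above $N_j=\lceil2r/\theta_j^2\rceil\le3k^24^{-j}$. We bound three groups of rows.
\begin{enumerate}
\item The first $N_J$ rows have $\ell_1$ norm at most $Ck$, by \eqref{eq:few}.
\item For $1\le j\le J$, the rows with ranks in $(N_j,N_{j-1}]$ have $\ell_1$ norm at most $\sqrt{N_{j-1}\Gamma_j}+\Gamma_j/\theta_j$. The two terms cover $|v_i|\le\theta_j$ and $|v_i|>\theta_j$.
\item Beyond rank $N_0$, the rows with $|v_i|>\theta_0$ have $\ell_1$ norm at most $\Gamma_0/\theta_0$. The others have $\ell_2$ norm at most $\sqrt{\Gamma_0}$.
\end{enumerate}
Together with \eqref{eq:Gamma}, these bounds give
\[
K\le C+C\sum_{j=0}^J2^{-j/2}(\sqrt r+K)^{1/2}+C(J+1)\Big(1+\frac K{\sqrt r}\Big).
\]
Since $K\le C\sqrt d$, the last term is at most $C\log^{3/2}(er)\le Cr^{1/4}$. Thus $K\le Cr^{1/4}+C\sqrt K$, and so $K\le Cr^{1/4}$.

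\emph{The contradiction.} At most $\Lambda\le k^2/d$ rows are discarded, so \eqref{eq:few} applies to them. For $\kappa\ge1$ we obtain
\[
\sum_i\ell_{L_0k}(v_i/\kappa)\le\frac{K^2}{\kappa^2}+\frac K{\kappa L_0}+\frac C{L_0}.
\]
This is below $1/2$ once $L_0$ and $\kappa/r^{1/4}$ exceed large enough absolute constants. That contradicts \eqref{eq:oracle}.
\end{proof}

\section{A Matching Lower Bound}

In this section, we show that the factor $r^{1/4}$ cannot be improved, even if the row-private test receives any constant multiple of the privacy budget.

\begin{theorem}\label{thm:lower}
Let $r$ be sufficiently large, $\omega_0=\{0\}$, $\rho\le1/d^2$ and $\Theta=\{\beta:\|\beta\|\ge45\}$. There exist $n$ and a class $\calX$ of $n\times r$ designs such that:
\begin{enumerate}
\item On each $X\in\calX$, some response-private $\rho$-zCDP test detects $\Theta$.
\item If $L\ge1$ and a row-private $L\rho$-zCDP test detects $\kappa\Theta$ on every $X\in\calX$, then $\kappa\ge c\,r^{1/4}/\sqrt L$.
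\end{enumerate}
\end{theorem}

Let $k=\lceil140/\sqrt\rho\rceil$ and $\zeta=r^{-1/4}$. Let $N=C_3k$, where $C_3\ge4C_A$ is a sufficiently large integer. For a unit vector $w$, put
\[
\Sigma_w=I-(1-\zeta^2)ww^T .
\]
The class $\calX$ consists of all designs with the following two blocks.
\begin{enumerate}
\item \textbf{Weak rows}: For each $j\le r$, there are $k^2$ rows with mean $\beta_j/k$. We call them rows of type $j$. This block is the same in every design.
\item \textbf{Strong rows}: There are $N$ further rows, for which some unit vector $w$ has the following property. Whenever $\beta^T\Sigma_w\beta\ge1$, at least $N/4$ of these rows have $|x_i^T\beta|\ge1$.
\end{enumerate}
We have $\pr[|e_1|\ge1]>0.31$, and the sets $\{x:|x^T\beta|\ge1\}$ have VC dimension $O(r)$. So by (F3), i.i.d.\ strong rows from $\calN(0,\Sigma_w)$ give a design in $\calX$ with probability at least $0.99$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
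(1): Given $X\in\calX$, choose a corresponding $w$ and let
\[
U=\frac1k\sum_{j=1}^rw_j\sum_{i\text{ of type }j}\sgn(y_i),\qquad\phi=\max\big(\phi_A,\ \ramp(|U|-10)\big),
\]
where $\phi_A$ uses $\lambda=k/d$. This test is $(2/k)$-stable under response changes. Since $\var U\le1$, its level is at most $0.02$.

Let $\|\beta\|\ge45$. If $\beta^T\Sigma_w\beta\ge1$, then $\eta_\lambda^2(X,\beta)\ge N/(4\lambda)\ge C_Ad$, and $\phi_A$ has power at least $0.99$. Otherwise $\beta=aw+\beta_\perp$, with $\|\beta_\perp\|<1$ and $44\le|a|<1/\zeta\le k$. By \eqref{eq:mu} and the Lipschitz property of $\mu$,
\[
|\E U|=\Big|k\sum_jw_j\,\mu(\beta_j/k)\Big|\ge|a|/2-1\ge21 .
\]
So $|U|\ge11$ with probability at least $0.99$. Lemma~\ref{lem:stable} gives the required $\rho$-zCDP test.

(2): Let $\phi$ be such a test. It is $\delta$-stable with $\delta=\sqrt{L\rho}$, and $\delta N\le C\sqrt L$. Put $t=90\kappa$ and $s=t/\sqrt r$. Draw $W\sim\calN(0,I_r)$, set $w=W/\|W\|$, and draw the strong rows i.i.d.\ from $\calN(0,\Sigma_w)$. We compare $\beta=0$ with $\beta=sW$.

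With probability at least $0.99$ we have $\|W\|\ge\sqrt r/2$, and so $sW\in\kappa\Theta$. The two average rejection probabilities therefore differ by at least $0.95\cdot0.98-0.06>0.8$. We now bound this difference from above.

Sum the responses of each type and divide by $k$. The resulting vector has law $\calN(\beta,I_r)$ and is sufficient for the weak block. Let $\Psi(g,w)$ be the mean of $\phi$ when this vector equals $g$, the strong rows are drawn from $\calN(0,\Sigma_w)$, and the strong responses are pure noise.

Let $g\sim\calN(0,I_r)$ be independent of $W$. The rejection probability under $\beta=0$ is $\E\Psi(g,w)$. Under $\beta=sW$, each strong response can be coupled to pure noise, except with probability at most $\E|x_i^T\beta|\le t\zeta$. So the rejection probability is within $\delta Nt\zeta$ of $\E\Psi(g+sW,w)$.

A direct computation gives
\[
\mathrm{KL}\big(\calN(0,\Sigma_w)\,\|\,\calN(0,\Sigma_{w'})\big)
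=\frac{(1-\zeta^2)^2}{2\zeta^2}\big(1-(w^Tw')^2\big)\le\frac{\|w-w'\|^2}{2\zeta^2}.
\]
By Pinsker's inequality and a coupling of the strong rows,
\[
|\Psi(g,w)-\Psi(g,w')|\le\delta N\,\|w-w'\|/(2\zeta)\qquad\text{for all }g,w,w' .
\]
This is the only step that uses privacy of the design.

Now let $w'$ be the direction of $W-sg$. Then $\E\|w-w'\|\le2s\,\E(\|g\|/\|W\|)\le4s$. So replacing $w$ by $w'$ changes $\E\Psi(g+sW,w)$ by at most $2\delta Ns/\zeta=2\delta Nt\zeta$.

The Gaussian vectors $g+sW$ and $W-sg$ are uncorrelated. Hence $w'$ is uniform and independent of $g+sW\sim\calN(0,(1+s^2)I_r)$. By Pinsker's inequality, the latter law is within total variation $s^2\sqrt r=(t\zeta)^2$ of $\calN(0,I_r)$. Altogether,
\[
0.8\le3\delta N\,t\zeta+(t\zeta)^2 .
\]
Thus $t\zeta\ge c/\sqrt L$, which is the claim.
\end{proof}

\section{Testing a Single Coefficient}

In Theorem~\ref{thm:lower}, the design reveals which of many tested directions matters. When $r-q=1$, there is only one such direction. We show that the price is still unbounded.

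\begin{theorem}\label{thm:single}
For infinitely many $r$, with $\omega_0=\{\beta:\beta_1=0\}$, there exist $n$, $\rho\le d^{-3}$, a class $\calX$ of $n\times r$ designs and a set $\Theta=\{\beta:|\beta_1|\ge t_0\}$ such that:
\begin{enumerate}
\item On each $X\in\calX$, some response-private $\rho$-zCDP test detects $\Theta$.
\item If $L\ge1$ and a row-private $L\rho$-zCDP test detects $\kappa\Theta$ on every $X\in\calX$, then $\kappa\ge\exp(c\sqrt{\log r})/\sqrt L$.
\end{enumerate}
\end{theorem}

The coefficients will sit on copies of a tree, with $\beta_1$ at one root. The number of response changes needed to imitate a signal doubles with each level of the tree. Changes to the design avoid the doubling by exchanging subtrees between copies.

\subsection{The Designs}

Notation in this section is local. Let $D$ be a large integer, $G=2^D$ and $M=G^4$. Let $\calT$ be the complete $M$-ary tree of height $D$, with root $o$. Write $h(v)$ for the height of a vertex, with leaves at height $0$, and $p(v)$ for its parent. Set
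\[
a_h=G^{-h},\qquad W_h=G^{10D}M^h,\qquad s_h=W_ha_h,\qquad k=s_D=G^{13D},\qquad J=10^4|\calT| .
\]
There is a coefficient $\beta_{v,l}$ for each $v\in\calT$ and $l\in\{1,\dots,J\}$. The tested coefficient is $\beta_1=\beta_{o,1}$.

A design in $\calX$ is specified by a permutation $\pi_v$ of $\{1,\dots,J\}$ for each $v\ne o$. It has $10k$ \textbf{blank rows} with $x_i=0$. For each $v\ne o$ and each $l$, it also has:
\begin{enumerate}
\item $k^2$ \textbf{weak rows} with mean $\beta_{v,l}/(ka_{h(v)})$;
\item $s_{h(v)}$ \textbf{link rows} with mean $k(\beta_{v,\pi_v(l)}-\beta_{p(v),l})$;
\item if $v$ is a leaf, $W_0$ \textbf{leaf rows} with mean $\beta_{v,l}$.
\end{enumerate}
Define $l(o)=1$ and $l(v)=\pi_v(l(p(v)))$. The \textbf{active} rows of $v$ are its weak and leaf rows with index $l(v)$, and its link rows with index $l(p(v))$.

Let $\rho=(70/k)^2$. The dimension $r$ is of order $2^{8D^2}$, and $\log n=O(D^2)$. In particular $\rho\le d^{-3}$ for large $D$.

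Call a noise vector $e$ \textbf{typical} if it has the following two properties, where $\Lambda=C_4D$.
\begin{enumerate}
\item[(T1)] We have $|\sum_{i\in I}e_i|\le\Lambda\sqrt{|I|}$ in each of three cases: $I$ is a single row; $I$ is the set of active leaf rows of one leaf; or $I$ is the set of active weak rows of all descendants of one vertex at one height $h<D$. A vertex counts as its own descendant.
\item[(T2)] At least $k$ blank rows have $|e_i|\ge1$.
\end{enumerate}
For large $C_4$, Gaussian and binomial tail bounds show that $e$ is typical with probability at least $0.99$. Put $B=2\Lambda^2$.

\subsection{Changing the Responses}

\begin{lemma}\label{lem:rigid}
Let $X\in\calX$, $\gamma\in\omega_0$ and $\sigma>0$, and let $e,e'$ be typical. If $X\beta+e$ and $X\gamma+\sigma e'$ differ in fewer than $k$ rows, then $|\beta_1|\le46Ba_D/G$.
\end{lemma}

\begin{proof}
Some blank row with $|e_i'|\ge1$ is unchanged, so $\sigma\le\Lambda$. Hence $\varepsilon=\sigma e'-e$ satisfies (T1) with $B$ in place of $\Lambda$. On unchanged rows, $x_i^T(\beta-\gamma)=\varepsilon_i$. Let $\delta_v=\beta_{v,l(v)}-\gamma_{v,l(v)}$, so that $\delta_o=\beta_1$.

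\emph{Weak rows.} Every $v\ne o$ has an unchanged active weak row. So $|x_i^T(\beta-\gamma)-\varepsilon_i|\le2B$ on all active weak rows, and this difference vanishes on all but $k$ of them. Let $U$ be the set of descendants of some vertex at a height $h<D$. Summing over their active weak rows gives
\begin{equation}\label{eq:weak}
\Big|\sum_{u\in U}\delta_u\Big|\le\frac{a_h}k\big(Bk\sqrt{|U|}+2Bk\big)\le3Ba_h\sqrt{|U|}.
\end{equation}
In particular, $|\delta_v|\le3Ba_{h(v)}$ for $v\ne o$.

\emph{Leaf rows.} A changed active leaf row has $|\delta_v-\varepsilon_i|\le4B$. Summing within each leaf, and then over the leaves, gives
\begin{equation}\label{eq:leaf}
W_0\sum_{h(v)=0}|\delta_v|\le BM^D\sqrt{W_0}+4Bk\le5Bk .
\end{equation}

\emph{Link rows.} Call $v\ne o$ \emph{cut} if all its active link rows are changed. Then $\sum_{v\text{ cut}}s_{h(v)}<k$. If $v$ is not cut, then $|\delta_v-\delta_{p(v)}|\le B/k$.

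Fewer than $k/s_{D-1}=M/G$ children of the root are cut. Applying \eqref{eq:weak} to the children of the root gives
\[
\frac M2|\delta_o|\le3Ba_{D-1}\sqrt M+\frac MG\,3Ba_{D-1}+\frac{MB}k\le7BMa_D .
\]
So $|\delta_v|\le14Ba_{h(v)}$ for every $v$, including the root.

\emph{Doubling.} Let $\chi_o=1$. Let $\chi_v=-\chi_{p(v)}$ if $v$ is cut, and $\chi_v=\chi_{p(v)}$ otherwise. Put $A_h=W_h\sum_{h(v)=h}\chi_v\delta_v$. With $u$ ranging over the children of $v$,
\[
\sum_u\chi_u\delta_u=\chi_v\Big(2\sum_{u\text{ not cut}}\delta_u-\sum_u\delta_u\Big).
\]
Let $n_{h-1}$ be the number of cut vertices at height $h-1$. Summing over $v$ gives
\[
|A_{h-1}-2A_h|\le28B\,W_{h-1}a_h\,n_{h-1}+\frac{2BW_D}k+W_{h-1}\Big|\sum_{h(u)=h-1}\chi_{p(u)}\delta_u\Big| .
\]
The first term is at most $28Bk/G$, since $W_{h-1}a_h=s_{h-1}/G$. The second is $2BG^D\le Bk/G$.

For the third term, telescope $\chi_{p(u)}$ along the path from the root. This writes the sum as a combination, with coefficients of size at most $2$, of sums of $\delta_u$ over the descendants of $w$ at height $h-1$. Here $w$ ranges over the root and the cut vertices of height at least $h$. Let $j=h(w)-h+1\ge1$. By \eqref{eq:weak}, the vertex $w$ contributes at most
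\[
6B\,s_{h-1}M^{j/2}=6B\,s_{h(w)}G^{-j}\le6B\,s_{h(w)}/G .
\]
So the third term is at most $12Bk/G$.

Thus $|A_{h-1}-2A_h|\le41Bk/G$ for each $h$. Since $G=2^D$, iterating gives $|A_0-GA_D|\le41Bk$. With \eqref{eq:leaf}, we get $GW_D|\beta_1|\le46Bk$, which is the claim.
\end{proof}

\subsection{Changing the Design}

\begin{lemma}\label{lem:swap}
Draw the permutations $\pi_v$ independently and uniformly, and let $0<t\le a_D$. Consider $\beta=0$, and $\beta_{v,l}=t\,\mathbf 1\{l=l(v)\}$. For a test that is $\delta$-stable under row changes, the two average rejection probabilities differ by at most $0.01+\delta(2D+1)tW_D$.
\end{lemma}

\begin{proof}
All link and blank rows have mean zero in both cases. Under the alternative, we replace the leaf responses by pure noise. This changes at most $tW_D$ rows in expectation.

For $v\ne o$, let $g_{v,l}$ be the sum of the weak responses of $(v,l)$, divided by $k$. These sums are sufficient for the weak rows, and $g_{v,l}\sim\calN(\beta_{v,l}/a_{h(v)},1)$. Put $\alpha_v=t/a_{h(v)}\le1$.

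Under the alternative, the indices $l(v)$ are independent and uniform. So the vectors $g_v$ are independent. Each has $\chi^2$-divergence $(e^{\alpha_v^2}-1)/J\le2/J$ from its null law. The total Kullback--Leibler divergence is then at most $2|\calT|/J$. At a cost of $\sqrt{|\calT|/J}=0.01$ in total variation, we may give $g$ its null law and keep the conditional law of everything else.

It remains to couple the permutations given $g$. Under the null they are uniform. Under the alternative, the $l(v)$ are independent, with laws $P_v(l)$ proportional to $L_l=\exp(\alpha_vg_{v,l}-\alpha_v^2/2)$. Given these indices, each $\pi_v$ is uniform subject to $\pi_v(l(p(v)))=l(v)$. By the triangle inequality,
\[
\E\,\TV(P_v,\text{uniform})\le\frac1J\sum_l\E|L_l-1|\le\alpha_v .
\]

Start with the null permutations and work down from the root. Suppose that $l(p(v))$ has been chosen for the alternative. Then $\pi_v(l(p(v)))$ is uniform, given $g$ and all earlier choices. Couple it maximally with $l(v)\sim P_v$. If the two differ, exchange these two values of $\pi_v$. The resulting permutation has the required conditional law.

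An exchange alters $2s_{h(v)}$ link rows. The expected number of altered link rows is therefore at most
\[
\sum_{h<D}M^{D-h}\cdot2s_h\cdot t/a_h=2DtW_D .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:single}]
Let $t_0=47Ba_D/G$.

(1): Given $X$, let $H(y)$ be the Hamming distance from $y$ to the set
\[
\{X\gamma+\sigma e':\ \gamma\in\omega_0,\ \sigma>0,\ e'\text{ typical}\}.
\]
The test $\min(1,H(y)/k)$ is $(1/k)$-stable under response changes and has level at most $0.01$. By Lemma~\ref{lem:rigid}, its power on $\Theta$ is at least $0.99$. Apply Lemma~\ref{lem:stable}.

(2): If $\kappa t_0>a_D$, then $\kappa>G/(47B)$. Otherwise, apply Lemma~\ref{lem:swap} with $t=\kappa t_0$ and $\delta=70\sqrt L/k$. This gives
\[
0.89\le70\sqrt L\,(2D+1)\cdot47B\kappa/G .
\]
In both cases $\kappa\ge c\,2^D/(D^3\sqrt L)$. Since $D$ is of order $\sqrt{\log r}$, the theorem follows for large $D$.
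\end{proof}

\section{Conclusion}

We have measured the power that a private regression test loses by keeping its design secret. For small $\rho$, the loss is a constant factor when the number of regressors is bounded. For the overall regression test, its worst-case order is exactly $r^{1/4}$. It is unbounded even for a single coefficient.

With nuisance coefficients, the exact price remains open. For one tested coefficient, our bounds place it between $\exp(c\sqrt{\log r})$ and $O(\sqrt{r\log r})$. The sharp upper bound is proved only for $\rho=O(r^{-8})$, and we do not know how far this range extends. We have not optimized constants, and we do not claim that the testers run in time polynomial in $r$.

\end{document}
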